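# How Many Affine Subspaces Can a Convex Regularizer Separate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-expressive clustering writes each data point as a combination of the others and selects the coefficients with a regularizer. You, Li, Robinson and Vidal showed that every regularizer satisfying the enforced block diagonal (EBD) conditions separates $n$ random $d$-dimensional affine subspaces once the ambient dimension reaches $n(d+1)-1$. We ask how far the best convex EBD regularizer can lower this bound, allowing any coupling between the columns of the zero-diagonal coefficient matrix. For arbitrary points on the subspaces, it cannot be lowered at all. For $m$ random points per subspace in a fixed ambient dimension, the largest number of subspaces that can be separated is $(\Theta(m))^m$. Convex methods therefore have a sharp sampling threshold at $m\sim\log n/\log\log n$. Below one eighth of this threshold, the optimal ambient dimension has order $n^{2/(m-d-1)}\log n$. If also $m\to\infty$, we find the leading constant and show that $\ell_1$ minimization attains it without the affine constraint.

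## 1. Introduction

Collections of motion trajectories or images are often well described by several low-dimensional affine subspaces. Affine subspace clustering assigns each point to its subspace. For data $X=[x_1,\dots,x_N]\in\mathbb R^{D\times N}$, self-expressive methods [4, 8] first solve

$$\min_C f(C)\quad\text{s.t.}\quad X=XC,\quad C\in\Omega, \tag{L}$$

or its affine version

$$\min_C f(C)\quad\text{s.t.}\quad X=XC,\quad \mathbf 1^\top C=\mathbf 1^\top,\quad C\in\Omega. \tag{A}$$

They then cluster the graph defined by $C$. The basic requirement is that $C$ be *subspace-preserving*, meaning that it has no nonzero entry between different clusters.

**The independence threshold.** You, Li, Robinson and Vidal [13] analyzed both programs for all EBD regularizers at once. For $n$ random $d$-dimensional affine subspaces, solutions of (A) are subspace-preserving if $D\ge n(d+1)-1$, and solutions of (L) are if $D\ge n(d+1)$. In their experiments these bounds are tight for least squares. Sparse subspace clustering (SSC) works in much lower dimension, which led them to suggest that particular regularizers admit better bounds. We address the following question:

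> *How far can these bounds be improved by any convex EBD regularizer?*

This class is large. It includes entrywise norms, the squared Frobenius norm, symmetry constraints and semidefinite constraints. Existing analyses of SSC [6, 7, 10] treat one column of $C$ at a time, which is not possible for the class as a whole.

**Contributions.** We give three answers.

1. For arbitrary points, the geometric conditions of [13] are necessary for every convex EBD regularizer (Theorem 2).
2. For random points in fixed dimension, an explicit convex regularizer succeeds if $n\le(cm)^m$, and none succeeds if $n\ge(Km)^m$ (Theorem 3).
3. For smaller clusters, we determine the optimal ambient dimension and show that SSC attains it (Theorem 4).

The lower bounds hold even if the regularizer is intractable and is chosen after seeing the data and the true labels.

## 2. Background

The indices $1,\dots,N$ are partitioned into clusters $I_1,\dots,I_n$. The points of $I_\ell$ lie in an affine subspace $\mathcal A_\ell$ of dimension $d_\ell\ge1$. We assume throughout that $0\notin\mathcal A_\ell$. Put $y_a=x_a$ for (L) and $y_a=(x_a,1)$ for (A). With $Y=[y_1,\dots,y_N]$, the equality constraints of either program read $YC=Y$.

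### 2.1. Convex EBD regularizers

For a permutation $\pi$, the *conjugate* $C^\pi$ is defined by $C^\pi_{\pi(a)\pi(b)}=C_{ab}$. A *pinching* of $C$ sets to zero all entries between some index set and its complement.

**Definition 1.** A pair $(f,\Omega)$ is a *convex EBD regularizer* if:

- $\Omega$ is a convex set of $N\times N$ matrices with zero diagonal, and $f:\Omega\to\mathbb R$ is convex;
- $\Omega$ is closed under conjugation, and $f(C^\pi)=f(C)$;
- $\Omega$ is closed under pinching, and every pinching that changes $C$ strictly decreases $f$.

It *succeeds* in a program if a solution exists and all solutions are subspace-preserving.

The last two items are the EBD conditions [8], in the form used in [13]. Some restriction on the diagonal is needed: otherwise $\|C-I\|_F^2$ would succeed on all data by returning $I$. SSC is the case $f(C)=\sum|C_{ab}|$ on all zero-diagonal matrices.

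### 2.2. Independent affine subspaces

The $\mathcal A_\ell$ are *affinely independent* [7] if $\dim\operatorname{aff}(\cup_\ell\mathcal A_\ell)=\sum_\ell d_\ell+n-1$. Let $V_\ell$ be the linear span of $\mathcal A_\ell$ for (L), and of $\mathcal A_\ell\times\{1\}$ for (A).

**Theorem 1 ([13]).** *For (A), the $V_\ell$ are linearly independent if and only if the $\mathcal A_\ell$ are affinely independent. For (L), they are linearly independent if and only if, in addition, $0\notin\operatorname{aff}(\cup_\ell\mathcal A_\ell)$. When the $V_\ell$ are independent, every solution for every EBD regularizer is subspace-preserving.*

We will also use a simple observation. Every affine function $h$ on $\mathcal A_\ell$ is the restriction of a linear function. Hence a feasible subspace-preserving $C$ satisfies

$$\sum_{i\in I_\ell}C_{ik}h(x_i)=h(x_k)\qquad(k\in I_\ell). \tag{1}$$

Taking $h=1$ shows that its columns sum to one. Thus a subspace-preserving solution of (L) also solves (A), and success in (L) implies success in (A).

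## 3. Convex Regularizers Under a Deterministic Model

This section gives two conditions for failure and one for success. Proofs are in Appendix A. Both failures come from a point that stands out from an otherwise nearly flat cluster.

**Definition 2.** An index $j\in I_1$ is an *$M$-spike* if some affine function $h$ on $\mathcal A_1$ has $h(x_j)=1$ and $|h(x_i)|\le1/M$ for all other $i\in I_1$.

**Lemma 1.** *Suppose $I_1$ has an $M$-spike and $|I_1|\le m\le M$. Every feasible subspace-preserving $C$ with zero diagonal satisfies*
$$\max_{i,k\in I_1}|C_{ik}+C_{ki}|\ge \frac{M}{2m}.$$

### 3.1. A spike surrounded by other clusters

Fix a regular simplex inscribed in the unit sphere of $\mathbb R^D$.

**Proposition 1.** *There are $r,K>0$, depending only on $D$, with the following property. Suppose that:*

- *every cluster has $m$ points;*
- *$I_1$ lies within distance $r$ of the origin and has a $Km$-spike;*
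- *the ball of radius $r$ about each vertex of the simplex contains three clusters.*

*If $C$ has zero diagonal, is subspace-preserving and satisfies the equality constraints of (A), then some convex combination of its conjugates satisfies those constraints and is not subspace-preserving. Consequently, no convex EBD regularizer succeeds in (A) or (L).*

This result uses only convexity and permutation invariance.

### 3.2. A spike with a cheaper representation

In high dimension, a cluster is rarely surrounded by the others. We then use pinching as well, together with a conditioning assumption.

**Definition 3.** An index set $P$ is *$\kappa$-tame* if every $a\in P$ admits vectors $z,z'\in\ker Y$ supported on $P$, with $z_a=z'_a=1$, with $\ell_1$ norms at most $\kappa$, and with supports meeting only at $a$.

**Proposition 2.** *For $\delta\in(0,1)$ and $\kappa\ge1$ there is a constant $K$ with the following property. Suppose every cluster has at most $m$ points and $j\in I_1$ is an $M$-spike. Let $P\not\ni j$ be $\kappa$-tame, with $P\cup\{j\}$ a union of clusters. Suppose a vector $c$ supported on $P$ satisfies*
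$$Yc=y_j,\qquad \|c\|_1\le(1-\delta)M,\qquad Km^8\max\{1,\|c\|_\infty,|\mathbf 1^\top c|\}\le M.$$
*Then the program has no subspace-preserving solution for any convex EBD regularizer.*

By (1), representing $x_j$ inside its cluster costs at least $M$ in $\ell_1$ norm, so SSC clearly fails here. The proposition says that the same comparison, with no loss in the constant, defeats the whole class. It yields a converse to Theorem 1.

**Theorem 2.** *Consider either program, and suppose its spaces $V_\ell$ are not independent. One can choose $2d_\ell+4$ points in general position in each $\mathcal A_\ell$ so that no convex EBD regularizer has a subspace-preserving solution.*

Independence forces $D\ge\sum_\ell d_\ell+n-1$ for (A) and $D\ge\sum_\ell d_\ell+n$ for (L). Hence neither bound in [13, Theorem 4], which allows arbitrary points, can be reduced by one for any convex EBD regularizer.

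### 3.3. A regularizer for balanced clusters

Now let all $d_\ell=d$. Call a cluster *balanced* if each of its points is an affine combination of its other points with coefficients of absolute value at most $\beta=(2d+2)^{-1/2}$.

**Definition 4.** An *atom* is a symmetric positive semidefinite matrix $Z$ of trace one, supported on some $S\times S$, such that $Z_{SS}$ has at most $d+1$ eigenvalues smaller than $1/(2N)$. Let $\mathcal K$ be the convex cone generated by the atoms, and set
$$\Omega_d=\{C:\operatorname{diag}C=0,\ I-C\in\mathcal K\},\qquad f_d(C)=\|C\|_F^2.$$

Call $Y$ *generic* if any set of at most $d+2$ columns, with at most $d+1$ from each cluster, is linearly independent.

**Proposition 3.** *The pair $(f_d,\Omega_d)$ is a convex EBD regularizer. It succeeds whenever $Y$ is generic and every cluster is balanced.*

## 4. Convex Regularizers Under a Random Affine Subspace Model

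We use the sampling scheme of the synthetic experiments in [13].

**Definition 5.** For each $\ell$, draw a uniform unit vector $w_\ell\in\mathbb R^D$ and a uniform $D\times d$ matrix $U_\ell$ with orthonormal columns, where $D>d$. Cluster $I_\ell$ consists of $m\ge d+2$ points $x_i=w_\ell+U_\ell\xi_i$, with $\xi_i$ uniform on $S^{d-1}$. All draws are independent.

We fix $d$ and let $n\to\infty$, with $m$ depending on $n$. The abbreviation *w.h.p.* means with probability tending to one.

**Theorem 3.** *Let $d\ge3$.*

1. *There is $c=c(d)>0$ such that, if $n\le(cm)^m$, then w.h.p. $(f_d,\Omega_d)$ succeeds in (A) for $D\ge d+1$, and in (L) for $D\ge d+2$.*
2. *For every fixed $D$ there is $K=K(d,D)$ such that, if $n\ge(Km)^m$, then w.h.p. no convex EBD regularizer succeeds in (A) or (L).*

Solving either boundary for $m$ gives
$$m=(1+o(1))\frac{\log n}{\log\log n}.$$
Above this threshold, one dimension more than $d$ suffices. Below it, no fixed dimension does. The next result determines the required dimension for smaller $m$. Put
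$$s=m-d-1,\qquad g=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)},\qquad D_0=16g^2\,n^{2/s}\log n.$$

**Theorem 4.** *Let $d\ge4$ and $2d+4\le m\le\log n/(8\log\log n)$. Suppose $m\to\infty$, and fix $\varepsilon\in(0,1)$.*

1. *If $D\le(1-\varepsilon)D_0$, then w.h.p. neither (A) nor (L) has a subspace-preserving solution for any convex EBD regularizer.*
2. *If $D\ge(1+\varepsilon)D_0$, then w.h.p. SSC succeeds in both (L) and (A).*

*If $m$ is constant, the two conclusions hold when $D/D_0\to0$ and $D/D_0\to\infty$, respectively.*

For example, $d=4$ gives $D_0=(64/\pi^2)n^{2/(m-5)}\log n$. In this range the subspaces are far from independent, yet the affine constraint still does not move the threshold.

These limits are due to convexity. The random $Y$ is almost surely generic (Lemma 2), so minimizing the number of nonzero off-diagonal coefficients succeeds in (A) for every $n$, already with $m=d+2$ and $D=d+1$ (cf. [12]).

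## 5. Conclusion

For arbitrary data, the independence conditions of [13] are exact for convex EBD regularizers. For random data, these regularizers can separate factorially many subspaces in bounded dimension, and no more. When clusters are small, none improves on SSC.

The results concern exact subspace preservation on noiseless data, not the fraction of correctly clustered points. We do not claim an efficient algorithm for $\Omega_d$. The optimal growing dimension remains undetermined for $m$ between $\frac18\log n/\log\log n$ and $\log n/\log\log n$.

## Appendix A. Proofs

### A.1. Technical lemmas

**Lemma 2.** *In the random model, $Y$ is almost surely generic for (A) if $D\ge d+1$, and for (L) if $D\ge d+2$.*

*Proof.* Almost surely $0\notin\mathcal A_\ell$, and any $d+1$ points of a cluster are affinely independent. Fix a set of indices as in the definition of genericity.

For (L), its parts in different clusters span stochastically independent, uniformly distributed subspaces of total dimension at most $D$. Their sum is almost surely direct.

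For (A), add these parts one at a time. The direction spaces of the old affine hull and of the new part have total dimension at most $d<D$. They meet trivially almost surely, by rotation invariance. The two hulls then intersect only if the new $w_\ell$ lies in a prescribed proper affine subspace, which has probability zero. ∎

**Lemma 3.** *Let $\xi$ be uniform on $S^{d-1}$ and $\tilde\xi=(\xi,1)$. Uniformly over unit vectors $\nu\in\mathbb R^{d+1}$, the probability that $|\langle\nu,\tilde\xi\rangle|\le t$ is $O_d(t)$ if $d\ge3$. If $d\ge4$, it is at most $(2g+o(1))t$ as $t\to0$.*

*Proof.* Write $\nu=(\nu',\nu_0)$. If $\|\nu'\|<1/3$, then $|\langle\nu,\tilde\xi\rangle|>1/2$. Otherwise $\langle\nu,\tilde\xi\rangle$ has density
$$\frac{g}{\|\nu'\|}\Bigl(1-\frac{(t-\nu_0)^2}{\|\nu'\|^2}\Bigr)_+^{(d-3)/2}\le3g.$$
For $d\ge4$ this is uniformly continuous in $(\nu,t)$. With $b=\nu_0/\|\nu'\|$, its value at $t=0$ is $g(1+b^2)^{1/2}(1-b^2)_+^{(d-3)/2}\le g$. ∎

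### A.2. Proof of Lemma 1

Let $\sigma$ be the maximum and $h_i=h(x_i)$. By (1),
$$1\le\sum_kh_k^2=\sum_{i<k}(C_{ik}+C_{ki})h_ih_k\le\sigma\Bigl(\frac mM+\frac{m^2}{2M^2}\Bigr)\le\frac{2m\sigma}M.\qquad∎$$

### A.3. Proof of Proposition 1

Implied constants depend only on $D$. By Lemma 1 there are $i\ne k$ in $I_1$ such that $S=C_{ik}+C_{ki}$ has $|S|\ge K/2$. We will exchange $i$ and $k$ with a suitably correlated random pair $(a,b)$.

**The law of the pair.** Form three disjoint pools $P_1,P_2,P_3$, each containing one cluster near every vertex. Let $E_p$ have columns $\mathbf 1_{I_\ell}/m$ for the $D+1$ clusters in $P_p$, and put $R_p=E_p(YE_p)^{-1}$. For small $r$ the inverse exists and is bounded. Thus $YR_p=I$, and the rows of $R_p$ have norm $O(1/m)$.

The vectors $\rho_p=R_py_i$ and $\rho'_p=R_py_k$ spread the barycentric coordinates of $x_i$ and $x_k$ evenly over the clusters of $P_p$. For small $r$ they are probability vectors with every entry on $P_p$ at least $1/((2D+2)m)$. Define
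$$T_p=Y\bigl(\operatorname{diag}(\rho_p+\rho'_p)-\rho_p\rho_p^\top-\rho'_p\rho_p'^\top\bigr),\qquad \Sigma_p=T_pY^\top.$$
Column $a$ of $T_p$ is $\rho_{p,a}(y_a-y_i)+\rho'_{p,a}(y_a-y_k)$. It has norm $O(1/m)$ and vanishes for $a\notin P_p$. The matrix $\Sigma_p$ is symmetric and bounded.

For each cyclic shift $(p,q,t)$ of $(1,2,3)$, set
$$B_p=R_qT_p+\tfrac12\bigl(R_p\Sigma_pR_t^\top-R_q\Sigma_pR_t^\top-R_q\Sigma_pR_p^\top\bigr).$$
Then $YB_p=T_p-\frac12\Sigma_pR_p^\top$ and $YB_p^\top=\frac12\Sigma_pR_p^\top$. Hence the symmetric matrix $B=\frac13\sum_p(B_p+B_p^\top)$ satisfies
$$YB=T:=\tfrac13\textstyle\sum_pT_p.$$
The last row of this identity gives $\mathbf 1^\top B=0$. The entries of $B$ are $O(m^{-2})$ and are supported on pairs from different pools. Therefore, for large $K$,
$$Q=\frac16\sum_{p\ne q}\rho_p\rho_q'^\top+\frac2S\,B$$
is a probability distribution on such pairs. Its marginals $\rho=\frac13\sum\rho_p$ and $\rho'=\frac13\sum\rho'_p$ are constant on clusters, with $Y\rho=y_i$ and $Y\rho'=y_k$.

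Draw $(a,b)$ from $Q$, let $\pi=(i\,a)(k\,b)$, and put $\bar C=\mathbb E\,C^\pi$.

**Feasibility.** Take any matrix $\Lambda=[\lambda_1,\dots,\lambda_N]$ of the same size as $Y$, and let $\psi_u=\lambda_u+\sum_vC_{uv}\lambda_v$. Expand $\langle\Lambda,YC^\pi\rangle=\sum_{u,v}C_{uv}\langle y_{\pi(u)},\lambda_{\pi(v)}\rangle$ about the identity permutation. Among $i,k,a,b$, only $C_{ik}$ and $C_{ki}$ can be nonzero. Using $YC=Y$, we get
$$\begin{aligned}\langle\Lambda,YC^\pi-Y\rangle={}&-\langle y_a-y_i,\psi_a-\psi_i\rangle-\langle y_b-y_k,\psi_b-\psi_k\rangle\\&+C_{ik}\langle y_a-y_i,\lambda_b-\lambda_k\rangle+C_{ki}\langle y_b-y_k,\lambda_a-\lambda_i\rangle.\end{aligned}$$
The terms containing $\psi_i,\psi_k,\lambda_i,\lambda_k$ have mean zero.

Since $\rho$ is constant on clusters, $\sum_u\rho_uC_{uv}(y_u-y_i)=\rho_v(y_v-y_i)$. The same holds for $\rho'$ and $y_k$. So the first line on the right has mean $-2\langle\Lambda,T\rangle$.

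In the second line, the product part of $Q$ contributes zero. The remaining part contributes $(C_{ik}+C_{ki})\frac2S\langle\Lambda,YB\rangle=2\langle\Lambda,T\rangle$. The total is zero for every $\Lambda$, so $Y\bar C=Y$.

**False connections.** If $u,v$ lie in different pools, then $\bar C_{uv}=Q_{uv}C_{ik}+Q_{vu}C_{ki}$. These entries sum to $S\ne0$, so $\bar C$ is not subspace-preserving. If $C$ solves (A), then so does $\bar C$, by convexity and permutation invariance. ∎

### A.4. Proof of Proposition 2

Implied constants depend only on $\delta$ and $\kappa$. Put
$$\zeta=\max\{1,\|c\|_\infty,|\mathbf 1^\top c|\},\qquad\tau=m^6\zeta/M,$$
so that $m^2\tau\le1/K$. Suppose $C$ is a subspace-preserving solution.

**Step 1: a certificate.** Let $\mathcal O$ be the finite set of matrices obtained from $C$ by repeated pinching and conjugation. Let $C^0\in\mathcal O$ be $C$ with its first block set to zero. That block is nonzero by (1), so $f(C^0)<f(C)$.

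Suppose $Y-YC^0=\sum_{C'\in\mathcal O}t_{C'}(YC'-Y)$ with $t_{C'}\ge0$. Then $(C^0+\sum t_{C'}C')/(1+\sum t_{C'})$ is feasible and has a smaller objective than $C$, which is impossible. Farkas' lemma therefore gives $\Lambda$ with
$$\langle\Lambda,Y-YC^0\rangle=1,\qquad\langle\Lambda,YC'-Y\rangle\le0\quad(C'\in\mathcal O).$$

Put $G=Y^\top\Lambda$ and $v_\ell=\sum_{a\in I_\ell}G_{aa}=\sum_{a,b\in I_\ell}C_{ab}G_{ab}$. Then $v_1=1$. For $J\subseteq I_1$ and an injection $\pi:J\to P\cup\{j\}$,
$$\sum_{i,k\in J}C_{ik}G_{\pi(i)\pi(k)}\le1+\sum_{\ell\ne1:\ I_\ell\cap\pi(J)\ne\emptyset}v_\ell. \tag{2}$$
To see this, zero out the rows and columns in $I_1\setminus J$ and in the blocks listed on the right. Then conjugate by an extension of $\pi$ that fixes the unlisted blocks $\ell\ne1$. The result belongs to $\mathcal O$.

**Step 2: the symmetric part of $G$ is small away from $(j,j)$.** Let $H=G+G^\top$, and let $\eta$ be the largest $|H_{ab}|$ over distinct $a,b\in P\cup\{j\}$. The vectors in Definition 3 satisfy $z^\top Hz'=0$. Thus $|H_{aa}|\le\kappa^2\eta$ for $a\in P$, and each $v_\ell$ on the right of (2) is at most $m\kappa^2\eta/2$. For $i\ne k$ in $I_1$ and $a\ne b$ in $P\cup\{j\}$, (2) gives
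$$C_{ik}G_{ab}+C_{ki}G_{ba}\le1+m\kappa^2\eta. \tag{3}$$

Write $S_{ik}=C_{ik}+C_{ki}$ and $\sigma=\max|S_{ik}|\ge M/(2m)$. Since $\sum_{i<k}S_{ik}=|I_1|\le\sigma/2$, some $S_{ik}$ is at least $\sigma/m^2$ and another is at most $-\sigma/m^2$. Adding (3) to its version with $a,b$ exchanged gives $S_{ik}H_{ab}\le2+2m\kappa^2\eta$. Choosing the appropriate sign, we obtain
$$\sigma\eta/m^2\le2+2m\kappa^2\eta.$$
For large $K$ we have $\sigma\ge4m^3\kappa^2$. It follows that
$$\sigma\eta\le4m^2,\qquad \eta\le8m^3/M,\qquad G_{jj}=1+O(m\eta), \tag{4}$$
where the last estimate uses $v_1=1$.

**Step 3: random placements.** Put $\gamma=\delta/4$ and $\rho=|c|/((1-\delta/2)M)$, so that $\|\rho\|_1\le1-\delta/2$. For $u\in\mathbb R^{I_1}$ define
$$p_i=(1-u_i)\rho+u_ic\quad(i\ne j),\qquad p_j=(1-u_j)\rho+u_je_j,$$
$$F(u)=\sum_{i,k\in I_1}C_{ik}\,p_i^\top Gp_k.$$
Since $C$ has zero diagonal, $F$ has degree at most two and is affine in each variable. We claim that
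$$F(u)\le1+O(\tau)\quad\text{if }0\le u_j\le1\text{ and }|u_i|\le(1+\gamma)/M\text{ for }i\ne j. \tag{5}$$

For such $u$ and large $K$, every $p_i$ is nonnegative with total mass at most one. For $i\ne j$ its entries are $O(\zeta/M)$. Draw $\pi(i)$ independently from $p_i$, omitting $i$ with the remaining probability. Then $F(u)$ is the expectation of the left side of (2).

If $\pi$ is injective, that sum is at most $1+O(m^2\eta)$. The probability that $\pi$ is not injective is $O(m^2\zeta/M)$. In that event, a pair with distinct images contributes at most $2$, by (3). A pair with a common image $a$, necessarily in $P$, contributes $S_{ik}G_{aa}=O(m^2)$, by (4). The sum is then at most $O(m^4)$. This proves (5).

**Step 4: values along a line.** Let $h=(h(x_i))_{i\in I_1}$ and $u=th$. For every $i\in I_1$,
$$Yp_i=Y\rho+th_i(y_j-Y\rho).$$
So (1) gives $\sum_iC_{ik}Yp_i=Yp_k$. Together with Step 2, this yields
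$$F(th)=\tfrac12\sum_kp_k^\top Hp_k=t^2+O(\tau)\qquad(|t|\le1). \tag{6}$$

Let $\Phi(r,t)$ be the value of $F$ at $u_j=r$ and $u_i=th_i$ for $i\ne j$. Write
$$\Phi(r,t)=\alpha_0+\alpha_1r+\alpha_2t+\alpha_3rt+\alpha_4t^2.$$
By (6), $\alpha_0=O(\tau)$ and $\alpha_3+\alpha_4=1+O(\tau)$.

**Step 5: the contradiction.** Set $u_j=1$ and $u_i=(1+\gamma\omega_i)h_i$ for $i\ne j$, with independent uniform signs $\omega_i$. The slack in (5) is a nonnegative polynomial in the $\omega_i$, affine in each. Its mean is $O(\tau)$, by (6) at $t=1$. Each coefficient is the mean of the slack times a product of signs, so each is $O(\tau)$.

Summing the linear coefficients, and separately the quadratic ones, gives
$$\gamma(\alpha_2+\alpha_3+2\alpha_4)=O(m\tau),\qquad\gamma^2\alpha_4=O(m^2\tau).$$
Hence $\alpha_4=O(1/K)$ and $\alpha_2=-1+O(1/K)$. Therefore
$$\Phi(0,-1-\gamma)=1+\gamma+O(1/K),$$
which contradicts (5) for large $K$. ∎

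### A.5. Proof of Theorem 2

After relabeling, there is a nonzero $v\in V_1\cap\sum_{\ell>1}V_\ell$. Choose a nonconstant affine function $h$ on $\mathcal A_1$ whose linear extension to $V_1$ is nonzero at $v$. Take affine coordinates $(t,b)$ on $\mathcal A_1$ with $t=h$.

Choose $2d_1+3$ points $(t_i,b_i)$ in general position, with $|t_i|\le1$ and with any $d_1$ of the $b_i$ affinely independent. Let the first cluster consist of the points $(t_i/M,b_i)$ and $x_j=(1,0)$. It is in general position for large $M$, and $j$ is an $M$-spike. Fix $2d_\ell+4$ points in general position in each other subspace.

Let $P$ contain all indices except $j$. Every point of $P$ has two disjoint affine bases among the other points of $P$ in its cluster. Rescaling $t$ preserves affine relations, so $P$ is $\kappa$-tame with $\kappa$ independent of $M$.

As $M\to\infty$, the vector $v$ and the first $d_1$ vectors $y_i$ converge to a basis of $V_1$. So $y_j$ has bounded coefficients in these vectors. Also, $v$ is a fixed combination of columns from the other clusters. Thus $y_j=Yc$ with $c$ supported on $P$ and bounded. Proposition 2 applies for large $M$. ∎

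### A.6. Proof of Proposition 3

**The regularizer.** The atoms form a compact set of trace-one matrices, so $\mathcal K$ is closed. By Cauchy interlacing, every nonzero principal submatrix of an atom, padded with zeros and rescaled to trace one, is an atom. Hence $\Omega_d$ is closed under pinching. The other requirements of Definition 1 are immediate, and a minimizer exists whenever the program is feasible.

**Feasible matrices are subspace-preserving.** Write $I-C$ as a positive combination of atoms. Since $\operatorname{tr}(Y(I-C)Y^\top)=0$, each of these atoms satisfies $YZ=0$. Its index set $S$ therefore gives dependent columns $Y_S$ of rank at most $d+1$. By genericity, a minimal dependent subset consists of $d+2$ points of one cluster. A point of $S$ from another cluster would raise the rank to $d+2$. So $S$ lies in one cluster.

**A feasible matrix exists.** Fix a cluster. Let $V$ be its space of affine dependencies, which has codimension $d+1$, and let $\Pi$ be the orthogonal projector onto $V$. Put $t_i=1-\Pi_{ii}/2\in[1/2,1]$. We claim that some $Z'\succeq0$ with range in $V$ has diagonal $t$.

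The diagonals of such matrices form a closed convex cone. If the claim fails, there is a vector $q$ with $\sum q_it_i<0$ and $\sum q_iz_i^2\ge0$ for all $z\in V$. At most $d+1$ entries of $q$ are negative, since any $d+2$ indices support a nonzero element of $V$. Normalize so that $\min_iq_i=q_j=-1$. Then
$$\textstyle\sum_i(q_i)_+<2(d+1).$$
Balance supplies $z\in V$ with $z_j=1$ and $|z_i|\le\beta$ for $i\ne j$. It satisfies $\sum q_iz_i^2<-1+2(d+1)\beta^2=0$, a contradiction.

Now $Z_\ell=\Pi/2+Z'$ has unit diagonal on $I_\ell$, and $Z_\ell/|I_\ell|$ is an atom. The matrix $C=I-\sum_\ell Z_\ell$ is feasible. ∎

### A.7. Proof of Theorem 3

**Part 1.** If a cluster is not balanced, separation gives an index $j$ and a unit vector $\nu$ with
$$\beta\sum_{i\ne j}|\langle\nu,\tilde\xi_i\rangle|<\langle\nu,\tilde\xi_j\rangle\le\sqrt2.$$
Take a $1/m$-net of $S^d$ with at most $(3m)^{d+1}$ points. Some net point then satisfies $\sum_{i\ne j}|\langle\nu,\tilde\xi_i\rangle|\le b:=\sqrt2(1+1/\beta)$.

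Lemma 3 gives $\mathbb E\,e^{-m|\langle\nu,\tilde\xi\rangle|}\le K_1/m$. By Markov's inequality and a union bound, the cluster is unbalanced with probability at most
$$m(3m)^{d+1}e^{bm}(K_1/m)^{m-1}\le(K_2/m)^m,$$
where $K_2$ depends only on $d$. With $c=1/(2K_2)$, all clusters are balanced with probability at least $1-2^{-m}\to1$. Apply Lemma 2 and Proposition 3.

**Part 2.** Let $r$ and $K_0$ be the constants of Proposition 1, with $r$ small. The vector $w_\ell+U_\ell e_d$ is a sum of two independent uniform unit vectors. It has positive probability of lying within $r/2$ of the origin, and likewise of each simplex vertex. If also every $\xi_i$ is within $r/2$ of $e_d$, the cluster lies in the corresponding ball of radius $r$.

To obtain a $K_0m$-spike, require in addition that the first coordinate of one $\xi_j$ be at least $r/4$, and that all other first coordinates be at most $r/(4K_0m)$ in absolute value.

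Each of the $D+2$ required types of cluster thus has probability at least $(c_1/m)^m$, for some $c_1=c_1(d,D)>0$. Suppose $n\ge(2m/c_1)^m$. Then $n(c_1/m)^m\to\infty$: it is at least $2^m$, and it has order $n$ when $m$ is bounded. Each type therefore occurs at least three times w.h.p., and Proposition 1 applies. ∎

### A.8. Proof of Theorem 4, part 1

It suffices to treat (A). Fix $\delta>0$ small in terms of $\varepsilon$, and choose parameters as follows.

- If $m\to\infty$, put $D_1=(1-\varepsilon)D_0$ and $\gamma=1-\delta$.
- If $m$ is constant, put $D_1=\max\{D,D_0/\log n\}$ and $\gamma=1/2$.

Set
$$\theta=2\sqrt{\gamma\log n/D_1},\qquad M=\frac1{(1-\delta)^4\theta}.$$
In both cases $D\le D_1$ and $M/m^8\to\infty$. In the first case this follows from $M\asymp n^{1/s}\ge(\log n)^8$. Constants below depend only on $d$ and $\delta$.

**A spike exists.** Fix $q_1,\dots,q_{2d+3}$ in general affine position on the cylinder $(-1,1)\times S^{d-2}\subset\mathbb R^d$, with the first $d$ having first coordinate zero. Choose small neighborhoods $\mathcal N_i$ of the $q_i$ inside $(-1,1)\times\mathbb R^{d-1}$, so that any $d+1$ points from distinct neighborhoods span a simplex of volume bounded below.

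In a given cluster, require $\xi_1,\dots,\xi_d,\xi_m$ to lie within a much smaller fixed distance of $q_1,\dots,q_d,e_1$, respectively. This has constant probability. Let $h$ be the affine function that vanishes at $\xi_1,\dots,\xi_d$ and equals one at $\xi_m$. By reducing that distance, we make $h$ as close as we wish to the first coordinate. The affine map
$$\phi(\xi)=(Mh(\xi),\xi^{(2)},\dots,\xi^{(d)})$$
is then invertible, and $\phi(\xi_i)\in\mathcal N_i$ for $i\le d$. Impose two further conditions.

- For $d<i\le2d+3$, require $\phi(\xi_i)\in\mathcal N_i$. This region contains a band of width of order $1/M$ along a fixed open piece of $\{h=0\}\cap S^{d-1}$. Its probability is at least a constant times $1/M$.
- For $2d+3<i<m$, require $|h(\xi_i)|\le1/M$. The density of $h(\xi)$ near zero is close to $g$, so this has probability at least $(1-\delta)2g/M$.

These conditions involve $s$ points. When they hold, the last point is an $M$-spike. The other points have bounded images under $\phi$. Each has two disjoint affine bases among the first $2d+3$ points, not containing it, with bounded barycentric coordinates. So they form an $O(1)$-tame set.

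The expected number of such clusters is at least a constant times
$$n\Bigl(\frac{(1-\delta)2g}M\Bigr)^s=\Bigl((1-\delta)^5\sqrt{\gamma D_0/D_1}\Bigr)^s\to\infty.$$
Hence one exists w.h.p. Label it $I_1$ and call its spike $j$.

Any cluster is $O(1)$-tame with probability bounded below, since it suffices that its first $2d+3$ points be near a fixed configuration in general position. So w.h.p. a constant fraction of the clusters are tame. Let $P$ be the union of these clusters and $I_1$, with $j$ removed. These choices depend only on the $\xi_i$, on which we now condition.

**The other clusters contain a ball.** Take one point from each tame cluster other than $I_1$. These points are independent copies of $w+w'$, a sum of two independent uniform unit vectors. Split them into $L=\lceil\log^9n\rceil$ groups of size $n^{1-o(1)}$.

Write the first coordinate of $w$ as $Z/(Z^2+\chi^2_{D-1})^{1/2}$, with $Z$ standard normal. Since $\Pr(\chi^2_{D-1}\le D_1)\ge1/2$, every unit vector $v$ satisfies
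$$\Pr(\langle v,w+w'\rangle\ge\theta)\ge\frac14\Pr\Bigl(Z\ge\frac\theta2\sqrt{\frac{D_1}{1-\theta^2/4}}\Bigr)^2=n^{-\gamma-o(1)}.$$
A given group thus has no point with $\langle v,x\rangle\ge\theta$ with probability at most $\exp(-n^{1-\gamma-o(1)})$.

The unit sphere has a $(\delta\theta/2)$-net of size at most $\exp(n^{2/s+o(1)})$. Moreover, $1-\gamma-2/s$ is eventually bounded below by a positive constant; for constant $m$ this uses $s\ge7$. All points have norm at most $2$. A union bound now shows that w.h.p. the convex hull of every group contains the ball of radius $\theta'=(1-\delta)\theta$ about the origin.

**A cheap representation.** Let $b$ be the point of $\{h=0\}$ nearest to $\xi_j$. Then $w_1+U_1b=Xc^0$, where $c^0$ is a bounded affine combination of the first $d$ points of $I_1$. The remainder $\Delta=x_j-Xc^0$ has norm at most $1+\delta$, because $h$ is close to the first coordinate.

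Averaging over the groups gives probability vectors $\rho^\pm$, with entries at most $1/L$, such that $X\rho^\pm=\pm\theta'\Delta/\|\Delta\|$. Put
$$c=c^0+\frac{\|\Delta\|}{2\theta'}(\rho^+-\rho^-).$$
Then $Yc=y_j$, $\mathbf 1^\top c=1$, and
$$\|c\|_1\le(1-\delta)^2M+O(1),\qquad\|c\|_\infty\le M/L+O(1)=o(M/m^8).$$
Proposition 2 applies for large $n$. ∎

### A.9. Proof of Theorem 4, part 2

It suffices to treat (L). For $j\in I_\ell$, let $\nu_j$ be a vertex maximizing $\langle\nu,\tilde\xi_j\rangle$ over the polytope
$$\{\nu:|\langle\nu,\tilde\xi_i\rangle|\le1\text{ for all }i\in I_\ell\setminus\{j\}\}.$$
Put $W=[U_\ell,w_\ell]$ and $\lambda_j=W(W^\top W)^{-1}\nu_j$. By linear programming duality, $\langle\lambda_j,x_j\rangle$ is the least $\ell_1$ cost of representing $x_j$ inside its cluster. If $|\langle\lambda_j,x_a\rangle|<1$ for all $a\notin I_\ell$, every representation using another cluster costs strictly more. We show that this holds for all $j$ w.h.p.

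**Size of the dual vectors.** Fix a small $\delta>0$. A vertex solves $d+1$ equations $\langle\nu,\tilde\xi_i\rangle=\pm1$. Its norm is at most the sum of the reciprocal distances from each of these $\tilde\xi_i$ to the span of the other $d$. For fixed indices and signs, Lemma 3 bounds the probability that this norm is at least $R$ by $O(1/R)$.

Given such a solution, each of the remaining $s-1$ constraints holds with probability at most $(1+\delta)2g/R$, for large $R$. Hence
$$\mathbb E\,\#\{j:\|\nu_j\|\ge R\}\le O(m^{d+2})\,n\Bigl(\frac{(1+\delta)2g}R\Bigr)^s. \tag{7}$$

Define $R$ by $D=4(1+\delta)^2R^2\log n$, so that $R\to\infty$. The right side of (7) becomes
$$O(m^{d+2})\bigl((1+\delta)^2\sqrt{D_0/D}\bigr)^s=o(1).$$
Thus w.h.p. all $\|\nu_j\|<R$. Applying (7) at $R/2$, the expected number of indices with $\|\nu_j\|\ge R/2$ is at most $2^s=n^{o(1)}$.

**Inner products with other clusters.** A uniform unit vector satisfies $\mathbb E\,e^{\langle\lambda,w\rangle}\le e^{\|\lambda\|^2/(2D)}$. Since $D/\log n\to\infty$, w.h.p. $\max_\ell\|U_\ell^\top w_\ell\|=o(1)$. Then $\|\lambda_j\|^2\le(1+\delta)\|\nu_j\|^2$ for all $j$.

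Conditionally on the cluster of $j$, the same moment bound gives
$$\Pr(|\langle\lambda_j,x_a\rangle|\ge1)\le2\exp\bigl(-D/(4\|\lambda_j\|^2)\bigr)$$
for $a$ in another cluster. The indices with $R/2\le\|\nu_j\|<R$ therefore contribute at most $2^{s+1}Nn^{-1-\delta}$ to the failure probability. Those with $\|\nu_j\|<R/2$ contribute at most $2N^2n^{-4}$. Both tend to zero, because $N=n^{1+o(1)}$. ∎

## Appendix B. Comparison with Existing Results

### B.1. Comparison with results for SSC

Soltanolkotabi and Candès [10, Theorem 1.2] treat random linear subspaces with $\rho d+1$ points each. They prove that SSC succeeds in dimension of order $d\log N/\log\rho$, with a failure bound containing the term $Ne^{-\sqrt\rho d}$. That bound is uninformative for the small clusters of Theorem 4. Appendix A.9 uses their dual-point method. They also identify the spike configuration as difficult for $\ell_1$ minimization.

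Li, You and Vidal [7] give deterministic conditions for affine SSC. Kaba et al. [6] characterize subspace-preserving $\ell_1$ recovery by a nullspace property. These results concern one regularizer, whereas Theorems 2–4 cover every convex EBD regularizer. The ball estimate in Appendix A.8 is a version of Gluskin's bound for random polytopes [5].

### B.2. Comparison with results for general regularizers

The EBD theorems of [8, 13] give sufficient conditions. We know of no published lower bound for the full convex class. Algebraic clustering [11] and $\ell_0$ minimization [12] are not convex and escape our bounds.

The use of the convex hull of the conjugates of a matrix comes from the theory of convex graph invariants [2]. The cone in Definition 4 is modeled on the cones of bounded factor width [1], with a rank condition replacing the bound on support size. Our notion of balance strengthens that of Delorme and Poljak [3]. The separation argument in Appendix A.6 follows Saunderson et al. [9, Lemma 3.2], who study correlation matrices with a prescribed kernel.
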